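# Duration Diff-in-Diff with Unknown Within-Group Spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people compete for jobs or imitate one another, each exit from a spell changes the hazard of those who remain, and parallel trends in hazard rates generally fails. We let the hazard be a known increasing function of a sum of a group effect, a time effect, and an unknown function of the share of the group that has exited. This spillover function is the same for all groups and dates. We show that survival curves identify it on the range of untreated shares, up to a constant, exactly when no smooth nonconstant monotone transformation makes the untreated curves parallel. One control group does not identify the path of treatment effects if its share differs from the treated group's at the treatment date. Two control groups suffice under explicit overlap and non-parallelism conditions. Total, direct and spillover effects are then Lipschitz in the survival curves, at dates that need no extrapolation beyond the untreated shares. Given exact exit dates and a known bound on the model's components, this yields root-$n$ estimators and finite-sample confidence bands of root-$n$ width, with constants that depend on the true model.

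---

Many spells end at a rate that depends on how many other spells have ended. A job seeker faces less competition once others find work, and a household is more likely to adopt a technology that its neighbors use. A policy applied to a whole group then acts through two channels. It changes each person's hazard directly, and it changes the share of people who have exited, which feeds back into everyone's hazard.

Deaner and Ku (2024) adapt difference-in-differences to absorbing outcomes by imposing parallel or proportional trends on group hazards. Their potential outcomes permit spillovers within a group. Such spillovers, however, generally violate their identifying restriction, because groups with different exit shares experience different feedback. This paper asks what a duration diff-in-diff design identifies when the form of the feedback is unknown.

There are reasons to expect a negative answer. Treatment does not vary within groups, and the number of groups is fixed. A group's exit share is a deterministic increasing function of time, so its effect resembles a time effect. This is a version of the reflection problem of Manski (1993). Nonparametric regression does not resolve it, since the observed pairs of dates and shares lie on only a few curves.

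We first characterize identification. The only obstacle to identifying the spillover function is a transformation of mean outcomes under which the untreated groups have parallel trends (Theorem 1). With one control group, such a transformation is typically available and leaves even the total effect unidentified.

Our main result concerns two control groups whose curves do not meet. Suppose the three pre-treatment curves overlap sufficiently and, on some scale, the middle curve is the steepest throughout or the flattest throughout. Then an error of size $\varepsilon$ in the survival curves moves the total, direct and spillover effects by at most a constant times $\varepsilon$ (Theorem 2). The bound applies while the treated group's factual and counterfactual shares stay within the untreated range. It needs only one bounded derivative of the spillover function, and it gives the parametric rate of estimation (Theorem 4).

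The pre-treatment conditions hold whenever three groups are sufficiently small, non-collinear perturbations of a common group with a smooth time effect (Proposition 1). Under proportional hazards and overlap, our non-parallelism condition is also necessary for identifying the spillover function (Theorem 3).

### Related Literature

Callaway and Li (2023) show that diff-in-diff is generally incompatible with an epidemic model and propose conditioning on the pre-treatment state. We keep unobserved group effects in the hazard and leave the form of contagion unspecified. Crépon et al. (2013) and Lalive, Landais and Zweimüller (2015) measure equilibrium effects in job search using untreated workers in treated markets. Recent diff-in-diff methods such as Tagawa (2026) use a specified exposure mapping and conditional parallel trends. In our design, no untreated person is exposed to treated peers.

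Bass (1969) gives a parametric model of feedback in adoption. Young (2009) and Brock and Durlauf (2010) derive qualitative implications of interactions for adoption curves. Brock and Durlauf (2001) explain how nonlinearity can break the reflection problem. De Paula (2009) and Abbring and Yu (2026) study strategic exit using data from many games. We know of no earlier result that gives root-$n$ direct and spillover effects from a fixed number of survival curves when the feedback, time effects and group effects are all unknown.

Several ideas come from elsewhere. Parallel trends on a transformed scale is the premise of Wooldridge (2023). Levine (1970, 1972) studies when curves can be made parallel or given a common shape, using the maps that carry one curve to another. Iterating such maps also underlies D'Haultfœuille and Février (2015) and Torgovitsky (2015). Our stability argument uses the theory of expanding interval maps of Lasota and Yorke (1973), Li and Yorke (1978), and Hofbauer and Keller (1982).

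## 1 Motivation and Background

Time runs over $[0,T]$. Individual $i$ belongs to a group $G_i\in\{1,\dots,K\}$, and $Y_{i,t}$ indicates that her spell has ended by time $t$. Each group is a large population. Group 1 is treated after $t^*\in(0,T)$, and the other groups are never treated. Thus Group $k$ is untreated on $[0,T_k]$, where $T_1=t^*$ and $T_k=T$ for $k\ge2$.

**Assumption 1 (Absorbing State).** Factual and counterfactual outcomes are binary, right-continuous and nondecreasing in $t$.

Write $p_k(t)=E[Y_{i,t}\mid G_i=k]$ for the mean outcome, $R_k=-\ln(1-p_k)$ for the negative log survival, and $h_k=R_k'$ for the hazard. Some spells may have ended by time $0$.

We need two counterfactuals. The outcome $Y^{(0)}_{i,t}$ obtains if nobody is treated. The outcome $Y^{(e)}_{i,t}$ obtains if individual $i$ alone is exempted from treatment. The *total effect* and the *direct effect* are

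$$
\tau_t=E[Y_{i,t}-Y^{(0)}_{i,t}\mid G_i=1],\qquad \tau^D_t=E[Y_{i,t}-Y^{(e)}_{i,t}\mid G_i=1].
$$

The *spillover effect* is $\tau_t-\tau_t^D$.

### 1.1 Consequences of Spillovers

Deaner and Ku identify $\tau_t$ when $h_1^{(0)}-h_2$ is constant, which they call common dynamics, or when $h_1^{(0)}/h_2$ is constant.

Suppose instead that untreated hazards equal $c_k+\lambda(t)+\beta R_k(t)$, so that feedback is linear and identical across groups. Solving for the gap between the groups gives

$$
h_1^{(0)}(t)-h_2(t)=\big[c_1-c_2+\beta(R_1(0)-R_2(0))\big]e^{\beta t}.
$$

Common dynamics fails unless $\beta=0$ or the bracket vanishes. Even when it holds, it does not separate the direct effect from the spillover effect.

## 2 Model and Identification

Let $g:\mathbb R\to\mathbb R$ be a known $C^2$ function with $g'>0$.

**Assumption 2 (Hazards with Spillovers).** Consider a survivor in Group $k$ with treatment status $D\in\{0,1\}$. If her group's negative log survival at time $t$ is $r$, her hazard is

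$$
g\big(c_k+\lambda(t)+\phi(r)+D\,\theta(t)\big).\tag{2.1}
$$

The functions $\lambda$ and $\theta$ have bounded variation, and $\theta=0$ on $[0,t^*]$. The spillover function $\phi$ is $C^1$, with $\phi$ and $\phi'$ bounded. The expression (2.1) is bounded away from zero. The initial values $\xi_k=R_k(0)<\infty$ are unaffected by treatment.

With $\phi=0$, the choices $g(z)=z$ and $g(z)=e^z$ give the two specifications of Deaner and Ku. Bass diffusion has $g(z)=z$ and $\phi(r)=\beta(1-e^{-r})$. Cobb–Douglas matching within a cohort of job seekers has $g(z)=e^z$ and $\phi$ linear on the relevant range.

We call $m=(\xi,c,\lambda,\phi,\theta)$ a *structure*. It generates the observed curves through

$$
R_k'(t)=g\big(c_k+\lambda(t)+\phi(R_k(t))+1\{k=1\}\theta(t)\big)\quad\text{a.e.}\tag{2.2}
$$

With $v(t,r)=g(c_1+\lambda(t)+\phi(r))$, the counterfactual curves satisfy

$$
R_1^{(0)}(t)=\xi_1+\int_0^t v(s,R_1^{(0)}(s))\,ds,\qquad R_1^{(e)}(t)=\xi_1+\int_0^t v(s,R_1(s))\,ds.\tag{2.3}
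$$

Hence $\tau_t=e^{-R_1^{(0)}(t)}-e^{-R_1(t)}$ and $\tau^D_t=e^{-R_1^{(e)}(t)}-e^{-R_1(t)}$. An object is *identified* if it is the same in all structures that generate the observed curves.

Let $I=\bigcup_k R_k([0,T_k])$ be the range of the untreated curves. We assume throughout that $I$ is an interval. The data say nothing about $\phi$ outside $I$, so we call a date *covered* if both $R_1(t)$ and $R_1^{(0)}(t)$ lie in $I$. The covered dates form an interval $[0,\bar t]$. For example, $\bar t=T$ if some control group finishes ahead of Group 1 both with and without treatment.

### 2.1 Identification

A *parallel scale* is a nondecreasing function $\Psi:I\to\mathbb R$ for which there are constants $a_k$ with

$$
\Psi(R_k(t))-\Psi(R_2(t))=a_k\qquad\text{for all }k\text{ and }t\le T_k.\tag{2.4}
$$

The diff-in-diff contrast on this scale is $\mathrm{DiD}_\Psi(t)=\Psi(R_1(t))-\Psi(R_2(t))-a_1$.

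**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*i. The function $\phi$ is identified on $I$ up to an additive constant if and only if every $C^1$ parallel scale is constant. In that case $\tau_t$ and $\tau^D_t$ are identified at all covered dates.*

*ii. If $\mathrm{DiD}_\Psi(t)\ne0$ for some $C^1$ parallel scale and some covered date, then the path of direct effects over the covered dates is not identified.*

*iii. If $K=2$ and $R_1(t^*)\ne R_2(t^*)$, then the path of total effects is not identified on any interval $(t^*,t^*+\eta]$.*

Part iii applies even when the two pre-treatment hazards are exactly parallel.

**Remark 1: Control Groups That Meet.** Suppose two control curves meet at a finite, nonzero number of dates. A continuous parallel scale assigns them the same value at every date, so it is constant between them. It is therefore locally constant along each curve away from the meeting dates, and by continuity and (2.4) it is constant on $I$. Thus Theorem 1.i gives identification. This includes cohorts that both start with no exits and then separate.

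### 2.2 Stable Identification with Two Control Groups

Theorem 1 does not say whether the effects can be recovered accurately from noisy curves. For that we use two conditions on the curves.

**Assumption 3 (Overlap).** There are $K=3$ groups.

i. $R_2(t)\ne R_3(t)$ for all $t\in[0,T]$.

ii. There are dates $0\le t_0<t_1<t_2\le t^*$ such that $\lambda$ is $C^1$ on $[t_0,t_2]$ and the groups can be labelled $L,M,U$ with $R_L<R_M<R_U$ there. For $j=1,2$, there is $s_j\in[t_{j-1},t_j]$ such that

$$
R_U(t_{j-1})\le R_L(t_j),\qquad R_M(t_{j-1})\le R_L(s_j),\qquad R_U(s_j)\le R_M(t_j).
$$

The first inequality says that all three groups pass through a common share during each of two windows. The others say that, at some date, all three lie within the range that the middle group covers in the window. These conditions hold when the curves rise by enough relative to the gaps between them. The treated group may have any of the three labels.

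**Assumption 4 (Non-Parallel Curves).** There is a $C^1$ function $\Psi$ with $\Psi'>0$ on $[R_L(t_0),R_U(t_2)]$ such that one of the following holds throughout $[t_0,t_2]$:

$$
\begin{aligned}
&(\Psi\circ R_M)'>\max\{(\Psi\circ R_L)',(\Psi\circ R_U)'\}&&\text{(steep case)},\\
&(\Psi\circ R_M)'<\min\{(\Psi\circ R_L)',(\Psi\circ R_U)'\}&&\text{(flat case)}.
\end{aligned}
$$

For instance, it suffices that the middle group has the strictly highest hazard throughout. The researcher does not need to know $\Psi$ or the windows.

For functions on a compact interval $J$, define

$$
\|w\|_{BV}=\sup|w|+\operatorname{Var}(w),\qquad \|f\|_J=\sup_{[a,b]\subset J}\Big|\int_a^b f\Big|,
$$

where $\operatorname{Var}$ denotes total variation. Let $\mathcal M_B$ be the set of structures in which (2.1) is at least $1/B$ and each of $\xi_k$, $|c_k|$, $\|\lambda\|_{BV}$, $\|\theta\|_{BV}$, $\sup|\phi|$ and $\sup|\phi'|$ is at most $B$. Tildes mark quantities generated by a second structure $\tilde m$.

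**Theorem 2.** *Suppose the true structure $m$ satisfies Assumptions 1–4. For each $B$ there is a constant $C$, depending on $m$ and $B$, such that every $\tilde m\in\mathcal M_B$ satisfies*

$$
\sup_{t\le\bar t}\big(|\tilde\tau_t-\tau_t|+|\tilde\tau^D_t-\tau^D_t|\big)+\inf_{a\in\mathbb R}\|\tilde\phi-\phi-a\|_I\le C\varepsilon,\tag{2.5}
$$

*where $\varepsilon=\max_k\sup_{t\le T}|\tilde p_k(t)-p_k(t)|$. In particular, $\phi$ is identified on $I$ up to a constant, and all three effects are identified at covered dates.*

The competing structure need not satisfy Assumptions 3 and 4. With more than two control groups, the theorem applies to any suitable pair, with $I$ and $\bar t$ computed from that pair and Group 1.

To see the idea, consider the steep case. Given a level $r$, find the date at which an outer curve reaches it, and let $S(r)$ be the level of the middle curve at that date. The time effect cancels when we compare the two hazard indices, so the data reveal $\phi(S(r))-\phi(r)$ up to a difference of group effects. Assumption 3 lets us choose $S$ to map an interval into itself, and Assumption 4 makes $S$ expanding on the scale $\Psi$.

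For such a map, a contrast between interval averages of $\phi$ can be written as a weighted integral of $\phi\circ S-\phi$, with weights of bounded variation. Integrals of hazards against such weights can be estimated as accurately as the survival curves. Each window also yields one linear equation in the group effects, and the two equations turn out to be independent.

The next result shows that the pre-treatment conditions hold for similar groups in almost every direction, whatever the spillover function.

**Proposition 1.** *Fix $g,\lambda,\phi$, a group effect $c$ and an initial value $\xi>0$ compatible with Assumption 2, with $\lambda$ of class $C^1$ on $[0,t^*]$. Let $(\xi_k,c_k)=(\xi,c)+\eta(u_k,w_k)$, where the three points $(u_k,w_k)$ are not collinear. Then Assumptions 3.ii and 4 hold for all sufficiently small $\eta>0$. Assumption 3.i also holds if, for example, $u_2<u_3$ and $w_2\le w_3$.*

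Appendix A gives a slower rate, for any number of groups, without Assumptions 3 and 4.

### 2.3 Identification Under Proportional Hazards

Let $g(z)=e^z$ and define

$$
H(r)=\int_0^r e^{-\phi(u)}du,\qquad \Lambda(t)=\int_0^t e^{\lambda(s)}ds,\qquad \zeta_k=H(\xi_k),\qquad \gamma_k=e^{c_k}.
$$

Without treatment, (2.2) integrates to $H(R_k^{(0)}(t))=\zeta_k+\gamma_k\Lambda(t)$. Under overlap, this leads to a complete dichotomy.

**Theorem 3.** *Suppose Assumptions 1–3 hold with $g(z)=e^z$.*

*i. If the three points $(\zeta_k,\gamma_k)$ are not collinear, then Assumption 4 holds, and hence so does (2.5).*

*ii. If they are collinear, then $\phi$ is not identified on $I$ up to a constant. If also $\tau_t\neq0$ at some covered date, the path of direct effects is not identified.*

*iii. In either case, $\sup_{t\le\bar t}|\tilde\tau_t-\tau_t|\le C\varepsilon$ for all $\tilde m\in\mathcal M_B$, where $C$ depends on $m$ and $B$.*

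**Remark 2: Unobserved Heterogeneity.** Assumption 2 gives all survivors in a group the same hazard. Suppose instead that proportional hazards are multiplied by an individual frailty $V$, as in Elbers and Ridder (1982). Let $V$ be bounded above and away from zero, with the same distribution in all groups before any exits, and let exits before time $0$ follow the same frailty model. With $\ell(z)=-\ln E[e^{-zV}]$, equation (2.2) then holds with $\phi+\ln(\ell'\circ\ell^{-1})$ in place of $\phi$. Our results on the total effect still apply. The decomposition does not, because it would count dynamic selection as a spillover.

## 3 Estimation and Inference

We observe at least $n$ independent draws from each group. Outcomes are recorded on a set of dates $\mathcal T$ that comes within $\Delta$ of every point of $[0,T]$. Exact exit dates correspond to $\Delta=0$. Let $\bar Y_{k,t}$ be the sample mean outcome, and measure the fit of a structure by

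$$
\mathcal Q(\tilde m)=\max_k\sup_{t\in\mathcal T}|\bar Y_{k,t}-\tilde p_k(t)|.
$$

Let $\hat m$ be a measurable choice that minimizes $\mathcal Q$ over $\mathcal M_B$ to within $n^{-1/2}$. The estimates $\hat\tau_t$ and $\hat\tau_t^D$ are the effects it implies. No bandwidth is needed.

For inference at level $1-\alpha$, set $\kappa=\sqrt{\ln(2K/\alpha)/(2n)}$. The band for an effect at date $t$ runs from its infimum to its supremum over $\{\tilde m\in\mathcal M_B:\mathcal Q(\tilde m)\le\kappa\}$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $m\in\mathcal M_B$.*

*i. For every $n$, the event $\mathcal Q(m)\le\kappa$ has probability at least $1-\alpha$. On this event the bands contain the total, direct and spillover effects at all dates.*

*ii. If Assumptions 3 and 4 also hold, then*

$$
E\Big[\sup_{t\le\bar t}\big(|\hat\tau_t-\tau_t|+|\hat\tau^D_t-\tau^D_t|\big)\Big]\le C(n^{-1/2}+\Delta).
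$$

*On the event in part i, all three bands have width at most $C(\kappa+\Delta)$ at every covered date. The constant depends on $m$ and $B$.*

*iii. If $g(z)=e^z$ and Assumption 3 holds, the conclusions of part ii for the total effect hold without Assumption 4.*

Coverage requires no identification condition, so the bands remain valid when Assumption 3 or 4 fails. We do not claim that $C$ stays bounded as the true structure approaches such a failure. We also do not derive a limit distribution or study how to compute $\hat m$.

## 4 Illustration: Competition for Jobs

The application in Deaner and Ku has one control cohort, so we use a closed-form example. Let $g(z)=e^z$, $\lambda=0$, and $\phi(r)=r$ on the relevant range. Each group then fills a fixed number of jobs per period, and mean outcomes are linear in time. Take $t^*=20$, $T=30$, and

$$
p_2(t)=0.10+0.020t,\qquad p_1^{(0)}(t)=0.12+0.022t,\qquad p_3(t)=0.20+0.020t.
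$$

Assumption 3 holds with $(t_0,t_1,t_2)=(0,10,20)$ and $(s_1,s_2)=(5,15)$. Assumption 4 holds on the scale of mean outcomes. Let treatment halve the hazard at any given share. All dates are covered, and

$$
p_1(30)=0.67,\qquad p_1^{(e)}(30)=0.7525,\qquad p_1^{(0)}(30)=0.78.
$$

The total effect is $-0.11$, and a quarter of it is a spillover.

The common dynamics estimand with Group 2 as control, fitted to the full pre-treatment change, is about $-0.080$. With Group 3 as control it is correct, since Groups 1 and 3 happen to have equal untreated hazards. That comparison, however, shows no sign of the spillover. By Theorem 4, the three groups together recover both components at the root-$n$ rate from exact exit dates, without knowledge of the form of $\phi$ or $\lambda$.

## A Additional Results

A slight strengthening of the condition in Theorem 1.i, together with smoothness, already gives a polynomial bound for any number of groups.

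**Proposition A.1.** *Suppose Assumptions 1 and 2 hold and every parallel scale, continuous or not, is constant. Let $\nu\ge2$ be an integer, and suppose the true $\lambda$ and $\phi$ are $C^\nu$. Then (2.5) holds with $\varepsilon^{(\nu-1)/(\nu+1)}$ in place of $\varepsilon$, for all $\tilde m\in\mathcal M_B$ whose spillover function is $C^\nu$ with its first $\nu$ derivatives bounded by $B$.*

## B Proofs

Constants $C$, and those implicit in $O(\cdot)$, may depend on $m$ and $B$ but not on $\tilde m$. Integration by parts gives

$$
\|fw\|_J\le\|f\|_J\,\|w\|_{BV}.\tag{B.1}
$$

Let $x$ be increasing and absolutely continuous, with a derivative that has bounded variation and is bounded away from zero. Since $\|f\|_{x(J)}=\|(f\circ x)x'\|_J$, (B.1) implies

$$
C^{-1}\|f\circ x\|_J\le\|f\|_{x(J)}\le C\|f\circ x\|_J.\tag{B.2}
$$

This applies to each $R_k$ and to $R_1^{(0)}$.

### Proof of Theorem 1

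Suppose $\tilde m$ generates the same curves as $m$, and let $\psi=\tilde\phi-\phi$. Because $g$ is injective,

$$
\tilde c_k-c_k+\tilde\lambda-\lambda+\psi(R_k)=0\quad\text{a.e. on }[0,T_k].\tag{B.3}
$$

So the continuous function $\psi(R_k)-\psi(R_2)$ is constant on $[0,T_k]$, and $\psi'(R_k)h_k=\psi'(R_2)h_2$ a.e. Hazards are positive, so the same identity holds with $|\psi'|$ in place of $\psi'$. Therefore $\Psi(r)=\int_{\min I}^r|\psi'|$ is a $C^1$ parallel scale.

If all such scales are constant, then $\psi$ is constant on $I$. By (B.3), $\tilde v(t,r)=v(t,r)$ for all $r\in I$ and almost all $t\le T$. Since $\tilde v$ is Lipschitz in $r$, the solutions of (2.3) agree at covered dates. This proves sufficiency in part i.

Conversely, let $\Psi$ be a $C^1$ parallel scale. Extend it to $[0,\infty)$ as a bounded $C^1$ function with bounded derivative, and set

$$
\tilde\phi=\phi+b\Psi,\qquad \tilde c_k=c_k-ba_k,\qquad \tilde\lambda=\lambda-b\Psi(R_2),\qquad \tilde\theta=\theta-b\,\mathrm{DiD}_\Psi.\tag{B.4}
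$$

For small $b>0$ this is a structure, and it generates the same curves. If $\Psi$ is nonconstant on $I$, this proves necessity in part i.

Under (B.4), an exempt individual has hazard $g(c_1+\lambda+\phi(R_1)+b\,\mathrm{DiD}_\Psi)$. In the setting of part ii, this differs from the true hazard on an interval of covered dates. The paths of $R_1^{(e)}$ therefore differ, which proves part ii.

For part iii, let $r^*=\max\{R_1(t^*),R_2(t^*)\}$. Choose a nondecreasing $\Psi$, with the regularity above, that is zero on $[0,r^*]$ and positive beyond. It is a parallel scale with $a_1=0$. If (B.4) left $R_1^{(0)}$ unchanged on $(t^*,t^*+\eta]$, then (2.3) would give $\Psi(R_1^{(0)})=\Psi(R_2)$ there. But just after $t^*$, exactly one of these two curves exceeds $r^*$. ∎

### Proof of Theorem 2

We use the following known facts. Let $S$ map a compact interval $J$ into itself. Suppose $S$ has two increasing branches, each of which extends to a $C^2$ function with derivative greater than one on the closure of its domain. Define the transfer operator $\mathcal L$ by $\int f\,\mathcal Lu=\int(f\circ S)u$. On $BV(J)$, with functions identified a.e.:

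- $\mathcal L$ is bounded and has essential spectral radius below one (Lasota and Yorke 1973; Hofbauer and Keller 1982).
- Its fixed points are the multiples of a single probability density $\mu$. Uniqueness holds because $S$ has only one break point (Li and Yorke 1978).

So $\mathrm{Id}-\mathcal L$ is Fredholm of index zero with a one-dimensional kernel. Its range has codimension one and consists of functions with integral zero, so it contains all such functions. By the open mapping theorem, every $w\in BV(J)$ with $\int w=0$ can be written as

$$
w=u-\mathcal Lu,\qquad \|u\|_{BV}\le C\|w\|_{BV}.\tag{B.5}
$$

**Lemma B.1.** *Suppose Assumptions 1–4 hold. Let $\psi$ be continuous on $I$, let $a_1,a_3\in\mathbb R$ and $a_2=0$, and define*

$$
e_k=\psi\circ R_k-\psi\circ R_2-a_k,\qquad \mathcal E=\max_k\|e_k\|_{[0,T_k]}.
$$

*Then there is a constant $\bar\psi$ with $|a_1|+|a_3|+\|\psi-\bar\psi\|_I\le C\mathcal E$, where $C$ depends only on $m$.*

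*Proof.* Extend $\Psi'$ in Assumption 4 to a positive continuous function on $I$. The strict inequalities survive uniform approximation of $\Psi'$, so we may take $\Psi$ smooth on $I$. Put $x_k=\Psi\circ R_k$. These curves are $C^2$ on $[t_0,t_2]$. By (B.2) it suffices to work on this scale, and we write $\psi$ for $\psi\circ\Psi^{-1}$.

*Step 1: An expanding map for each window.* Fix $j\in\{1,2\}$.

In the steep case, let $r_0=x_U(t_{j-1})$. By Assumption 3, $r_0=x_L(t')$ for some $t'\in(t_{j-1},t_j]$. The interval $J=[x_M(t_{j-1}),x_M(t')]$ has $r_0$ in its interior. Let $J_L$ be its part below $r_0$, and let $J_U$ be the rest. For $k=L,U$ we have $J_k\subset x_k([t_{j-1},t'])$. Define $S=x_M\circ x_k^{-1}$ on $J_k$. Then $S(J)\subset J$.

In the flat case, let $r_0=x_M(s_j)$ and $J=[x_L(s_j),x_U(s_j)]$. By Assumption 3, $J\subset x_M([t_{j-1},t_j])$. Now let $J_U$ be the part below $r_0$ and $J_L$ the rest, and define $S=x_k\circ x_M^{-1}$ on $J_k$. On $J_U$ we have $r<S(r)\le x_U(s_j)$, and on $J_L$ we have $x_L(s_j)\le S(r)<r$. Again $S(J)\subset J$.

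In both cases, Assumption 4 makes each branch derivative greater than one, so the facts above apply. For $r\in J_k$, let $t(r)\in[t_{j-1},t_j]$ be the date at which the two curves are compared. For any function $f$,

$$
f(S(r))-f(r)=\pm\big[f(x_k(t(r)))-f(x_M(t(r)))\big],\tag{B.6}
$$

with a minus sign in the steep case and a plus sign in the flat case.

*Step 2: The constants $a_k$.* Let $\pi_k=\int_{J_k}\mu$. The left side of (B.6) integrates to zero against $\mu$. For $f=\psi$, the bracket equals $a_k-a_M+(e_k-e_M)(t(r))$. So (B.1) and (B.2) give

$$
|\pi_L(a_L-a_M)+\pi_U(a_U-a_M)|\le C\mathcal E.\tag{B.7}
$$

Now take $f(r)=r$, and write $d_L=x_M-x_L$ and $d_U=x_U-x_M$ for the gaps. This gives

$$
\int_{J_L}d_L(t(r))\,\mu(r)\,dr=\int_{J_U}d_U(t(r))\,\mu(r)\,dr.
$$

In the steep case, $d_L$ is strictly increasing and $d_U$ is strictly decreasing. Hence $\pi_Ld_L(t_1)>\pi_Ud_U(t_1)$ in the first window, and the opposite strict inequality holds in the second. In the flat case both inequalities are reversed.

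The two windows therefore give distinct probability vectors $(\pi_L,\pi_U)$, which are linearly independent. The two versions of (B.7) imply $|a_L-a_M|+|a_U-a_M|\le C\mathcal E$. Since $a_2=0$, we obtain $\max_k|a_k|\le C\mathcal E$.

*Step 3: The function $\psi$ on $J$.* Fix either window. By Step 2 and (B.6), $\|\psi\circ S-\psi\|_J\le C\mathcal E$. Let $\bar\psi=\int\psi\mu$. For a subinterval $A\subset J$, apply (B.5) to $w=1_A-|A|\mu$, whose $BV$ norm is bounded uniformly in $A$. By (B.1),

$$
\Big|\int_A(\psi-\bar\psi)\Big|=\Big|\int_J\psi\,(u-\mathcal Lu)\Big|=\Big|\int_J(\psi-\psi\circ S)\,u\Big|\le C\mathcal E.
$$

*Step 4: Extension to the whole range.* Call an interval *good* if $\|\psi-\bar\psi\|\le C\mathcal E$ on it. Subintervals and finite connected unions of good intervals are good. Let $A$ be an interval of dates at which Groups $k$ and $l$ are both untreated. By Step 2 and (B.2), $x_k(A)$ is good if and only if $x_l(A)$ is good.

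Suppose $x_k<x_l$ on such an interval $[t_-,t_+]$, and that $[x_k(t),x_l(t)]$ is good for one date $t$ in it. We claim that $[x_k(t_-),x_l(t_+)]$ is good. Let $s$ solve $x_k(s)=x_l(t)$, or let $s=t_+$ if there is no solution in $[t,t_+]$. Then $x_k([t,s])$ is good, hence so is $x_l([t,s])$, and hence so is $[x_k(t),x_l(s)]$. Repeat from $s$. The gap $x_l-x_k$ is bounded away from zero and the slopes are bounded, so we reach $t_+$ in finitely many steps. The same argument runs backward to $t_-$, proving the claim.

In the flat case, $J$ contains all three curves at date $s_j$. In the steep case, $J$ contains $[x_L(t'),x_M(t')]$. The claim then makes $[x_L(t_{j-1}),x_M(t')]$ good, and this interval contains all three curves at date $t_{j-1}$. In either case, Assumption 3.i lets us apply the claim to the two controls on $[0,T]$, so their ranges are good. Finally, $x_1([0,t^*])$ is good because $x_2([0,t^*])$ is. ∎

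We now prove the theorem. Negative log survivals are uniformly bounded on $\mathcal M_B$, so $\sup|\tilde R_k-R_k|\le C\varepsilon$. Hence $\|\tilde h_k-h_k\|_{[0,T]}\le C\varepsilon$.

For two functions $z,\tilde z$ with bounded $BV$ norms,

$$
g(\tilde z)-g(z)=\omega\cdot(\tilde z-z),\qquad \omega=\int_0^1g'\big(z+b(\tilde z-z)\big)\,db.\tag{B.8}
$$

Both $\omega$ and $1/\omega$ have bounded $BV$ norms, because $g'$ is positive and locally Lipschitz. Apply this to the indices in (2.2), and use (B.1) and $|\tilde\phi(\tilde R_k)-\tilde\phi(R_k)|\le C\varepsilon$. With $\psi=\tilde\phi-\phi$, we get

$$
\|\tilde c_k-c_k+\tilde\lambda-\lambda+\psi(R_k)\|_{[0,T_k]}\le C\varepsilon.\tag{B.9}
$$

Lemma B.1 therefore applies with $a_k=(\tilde c_2-c_2)-(\tilde c_k-c_k)$ and $\mathcal E\le C\varepsilon$. This bounds the last term on the left of (2.5).

Let $P$ be either $R_1$ or $R_1^{(0)}$. On $[0,\bar t]$ it takes values in $I$, and

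$$
\tilde c_1-c_1+\tilde\lambda-\lambda+\psi(P)=\big[\tilde c_2-c_2+\tilde\lambda-\lambda+\psi(R_2)\big]-a_1+\big[\psi(P)-\bar\psi\big]-\big[\psi(R_2)-\bar\psi\big].
$$

Each term on the right is $O(\varepsilon)$ in $\|\cdot\|_{[0,\bar t]}$, by (B.9), the lemma and (B.2). Another use of (B.8) and (B.1) gives

$$
\sup_{t\le\bar t}\Big|\int_0^t\big[\tilde v(s,P(s))-v(s,P(s))\big]ds\Big|\le C\varepsilon.
$$

The function $\tilde v$ is Lipschitz in $r$, uniformly over $\mathcal M_B$. Taking $P=R_1$ in (2.3) gives $|\tilde R_1^{(e)}-R_1^{(e)}|\le C\varepsilon$ on $[0,\bar t]$. Taking $P=R_1^{(0)}$ gives

$$
|\tilde R_1^{(0)}(t)-R_1^{(0)}(t)|\le C\varepsilon+C\int_0^t|\tilde R_1^{(0)}-R_1^{(0)}|.
$$

Gronwall's inequality completes the proof of (2.5). Identification follows because every structure belongs to some $\mathcal M_B$. ∎

### Proof of Proposition 1

Let $R$ be the untreated curve for $(\xi,c)$, and let $b(t)=g'(c+\lambda(t)+\phi(R(t)))>0$. Differentiating (2.2) in its parameters gives

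$$
R_k=R+\eta Z_k+o(\eta)\ \text{ in }C^1[0,t^*],\qquad Z_k=Z\cdot(u_k+w_kz),
$$

where $Z(t)=\exp\int_0^tb\,\phi'(R)$ and $z(t)=\int_0^tb/Z$. In particular, $z'>0$.

The points $(u_k,w_k)$ are distinct, so any two of the $Z_k$ agree at no more than one date. Choose a compact interval $A\subset[0,t^*]$ on which $Z_L<Z_M<Z_U$, and choose $t_0<t_1<t_2$ in its interior. For small $\eta$ the curves are ordered on $A$. They converge uniformly to the strictly increasing curve $R$, so Assumption 3.ii holds with $s_j$ the midpoint of each window.

The ratio $q=(Z_M-Z_L)/(Z_U-Z_M)$ is a linear fractional function of $z$. Its determinant is nonzero by non-collinearity, so $q'$ never vanishes on $A$. Define a $C^2$ function $\Psi$ on $R(A)$ by

$$
\Psi'(R(t))=\big[(Z_M-Z_L)(Z_U-Z_M)\big]^{-1/2}(t).
$$

Then, in $C^1[t_0,t_2]$,

$$
\Psi(R_M)-\Psi(R_L)=\eta q^{1/2}+o(\eta),\qquad \Psi(R_U)-\Psi(R_M)=\eta q^{-1/2}+o(\eta).
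$$

For small $\eta$, the derivatives of these gaps have strictly opposite signs throughout. This is Assumption 4.

Finally, if $u_2<u_3$ and $w_2\le w_3$, then $R_3-R_2$ starts positive and satisfies $(R_3-R_2)'\ge-C|R_3-R_2|$. It therefore stays positive. ∎

### Proof of Theorem 3

Write $x_k(t)=\zeta_k+\gamma_k\Lambda(t)=H(R_k^{(0)}(t))$. The affine map $A_{kl}(y)=\zeta_k+(\gamma_k/\gamma_l)(y-\zeta_l)$ sends $x_l(t)$ to $x_k(t)$.

*Part i.* Let $P=A_{LM}$, $Q=A_{UM}$ and $W=x_M([t_0,t_2])$. The affine functions $d_L(y)=y-Py$ and $d_U(y)=Qy-y$ are positive on $W$. They satisfy $d_L(Py)=P'd_L(y)$ and $d_U(Qy)=Q'd_U(y)$. By non-collinearity, $q=d_L/d_U$ is strictly monotone on $W$.

Let $\rho=(d_Ld_U)^{-1/2}$ on $W$. On a scale with derivative $\rho$, the slopes of the outer curves relative to the middle curve, at the date when $x_M=y$, are

$$
\frac{\rho(Py)P'}{\rho(y)}=\sqrt{\frac{q(Py)}{q(y)}},\qquad \frac{\rho(Qy)Q'}{\rho(y)}=\sqrt{\frac{q(y)}{q(Qy)}}.
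$$

These identities hold when $Py\in W$ and $Qy\in W$, respectively. Since $Py<y<Qy$, both ratios are below one if $q$ increases, and both are above one if $q$ decreases.

By Assumption 3 there is $y_0\in W$ with $Py_0=\min W$. For $y\in[\min W,y_0]$, define $\rho(Py)$ so that the first ratio keeps its value at $y_0$. Extend $\rho$ above $W$ in the same way using $Q$. The result is positive and continuous on $[x_L(t_0),x_U(t_2)]$. An antiderivative of $\rho$, composed with $H$, satisfies Assumption 4.

*Part ii.* If all $\gamma_k$ are equal, let $\Psi=H$. Otherwise collinearity gives constants $x^\circ,u^\circ$ with $x_k(t)-x^\circ=\gamma_k(\Lambda(t)-u^\circ)$. The controls never meet, so $\Lambda-u^\circ$ never vanishes. Let $\Psi=\pm\ln|H-x^\circ|$, with the sign that makes it increasing on $I$.

In both cases $\Psi$ is a strictly increasing $C^1$ parallel scale, and $\mathrm{DiD}_\Psi=\Psi(R_1)-\Psi(R_1^{(0)})$ at covered dates. Now apply parts i and ii of Theorem 1.

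*Part iii.* Only the collinear case remains. Let $F=\tilde H\circ H^{-1}$. Since $\tilde H$ is uniformly bi-Lipschitz,

$$
F(x_k(t))=\tilde x_k(t)+O(\varepsilon)\qquad\text{for }t\le T_k.\tag{B.10}
$$

Consequently,

$$
F(A_{kl}y)=\tilde A_{kl}F(y)+O(\varepsilon)\qquad\text{for }y\in x_l([0,\min(T_k,T_l)]).\tag{B.11}
$$

For distinct $j,k,l$, direct calculation gives

$$
A_{jl}A_{kl}-A_{kl}A_{jl}=\frac{(\gamma_j-\gamma_l)(\zeta_k-\zeta_l)-(\gamma_k-\gamma_l)(\zeta_j-\zeta_l)}{\gamma_l}.\tag{B.12}
$$

Up to sign, the numerator does not depend on the labelling. It is zero for $m$ by collinearity.

Take $y=x_M(s_1)$. By Assumption 3, the points $y$, $A_{LM}y$ and $A_{UM}y$ all lie in $x_M([t_0,t_1])$. Apply $F$ to the identity $A_{LM}A_{UM}y=A_{UM}A_{LM}y$, and use (B.11) twice on each side. This shows that the numerator of (B.12) for $\tilde m$ is $O(\varepsilon)$.

Label the controls so that $x_2<x_3$, and write $A=A_{12}$ and $Q=A_{32}$. We now have $AQ=QA$ and $\tilde A\tilde Q=\tilde Q\tilde A+O(\varepsilon)$.

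Let $t>t^*$ be covered. Both $x_1(t)$ and $x_2(t)$ are at least $x_3(0)$, by Assumption 3.ii. Both are at most $x_3(T)$, the former because $t$ is covered and $x_1(t)>x_1(t^*)$. Let $t'$ solve $x_3(t')=x_2(t)$. Then

$$
x_1(t)=AQ\,x_2(t')=Q\,x_1(t'),
$$

so $x_1(t')\in x_2([0,T])$. By (B.11),

$$
F(x_1(t))=\tilde Q\,F(x_1(t'))+O(\varepsilon).
$$

Also, (B.10) gives $\tilde x_2(t)=\tilde x_3(t')+O(\varepsilon)$, so

$$
\tilde x_1(t)=\tilde A\tilde Q\,\tilde x_2(t')+O(\varepsilon)=\tilde Q\,\tilde x_1(t')+O(\varepsilon).
$$

Hence $\delta=F\circ x_1-\tilde x_1$ satisfies $|\delta(t)|\le C|\delta(t')|+C\varepsilon$.

By Assumption 3.i, $t-t'$ is bounded away from zero. A bounded number of repetitions therefore reaches a date in $[0,t^*]$, where $\delta=O(\varepsilon)$ by (B.10). Thus $\delta=O(\varepsilon)$ at all covered dates. Since $\delta=\tilde H(R_1^{(0)})-\tilde H(\tilde R_1^{(0)})$, the result follows. ∎

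### Proof of Theorem 4

By Assumption 1, $\bar Y_{k,t}$ is the empirical distribution function of the exit times in Group $k$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) and a union bound give

$$
P(\mathcal Q(m)>x)\le2Ke^{-2nx^2}.
$$

This proves part i and shows that $E[\mathcal Q(m)]\le Cn^{-1/2}$.

Mean outcomes are uniformly Lipschitz in $t$ on $\mathcal M_B$. So every $\tilde m\in\mathcal M_B$ satisfies

$$
\varepsilon\le\mathcal Q(\tilde m)+\mathcal Q(m)+C\Delta.
$$

For $\tilde m=\hat m$, the right side is at most $2\mathcal Q(m)+n^{-1/2}+C\Delta$. On the event in part i, it is at most $2\kappa+C\Delta$ for every structure used to form the bands. Theorem 2 now gives part ii, and Theorem 3.iii gives part iii. ∎

### Proof of Proposition A.1

We first show that every $\psi\in C^1(I)$ satisfies

$$
\int_I|\psi'|\le C\max_k\int_0^{T_k}\big|(\psi\circ R_k-\psi\circ R_2)'\big|.\tag{B.13}
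$$

If not, there are functions $\psi_j$ with $\int_I|\psi_j'|=1$ for which the maximum tends to zero. Let $\Psi_j(r)=\int_{\min I}^r|\psi_j'|$. Since hazards are positive and $\big||a|-|b|\big|\le|a-b|$, the variation of $\Psi_j\circ R_k-\Psi_j\circ R_2$ on $[0,T_k]$ also tends to zero. By Helly's selection theorem, a subsequence of $\Psi_j$ converges at every point of $I$. The limit is a parallel scale equal to $0$ at $\min I$ and $1$ at $\max I$, which is a contradiction.

Now take $\psi=\tilde\phi-\phi$, and define $a_k$ and $e_k$ as in the proof of Theorem 2. The derivation of (B.9) did not use Assumptions 3 and 4, so the antiderivative of $e_k$ that vanishes at $0$ is uniformly $O(\varepsilon)$. Its derivative of order $\nu+1$ is bounded. The Landau–Kolmogorov interpolation inequality on a compact interval gives

$$
\sup|e_k'|\le C\varepsilon^{(\nu-1)/(\nu+1)}.
$$

By (B.13), the oscillation of $\psi$ on $I$ obeys the same bound. Averaging the definition of $e_k$ over $[0,T_k]$ shows that $|a_k|$ does too. These bounds replace Lemma B.1, and the rest of the proof of Theorem 2 applies unchanged. ∎
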